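# Exact Uniform in Bandwidth Rates for Conditional U-statistics with Heavy-Tailed Responses and Singular Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Conditional U-statistics, introduced by Stute (1991), are kernel estimators of*

$$r^{(m)}(g,\mathbf t)=\mathbb E[g(Y_1,\dots,Y_m)\mid (X_1,\dots,X_m)=\mathbf t].$$

*Bouzebda, El-hadjali and Ferfache (2023) bounded the underlying U-process, uniformly in location and bandwidth, in terms of the volume dimension of the design. We determine, up to constants, the worst-case quantiles of this process for every design distribution, every order $m$, every bandwidth and every conditional moment order $p\in(1,\infty]$. For $m\ge2$, heavy tails interact with the design through its Rényi sum of order $p$, which the volume dimension does not determine. We then find the exact rate of the estimator itself on doubling designs. It is governed by the lightest kernel windows and by the number of windows, and it takes different forms for $m=1$ and $m\ge2$. The upper bounds extend to censored responses and nearest-neighbour bandwidths.*

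**Keywords.** Conditional U-processes, heavy tails, intrinsic dimension, Rényi dimensions, lower bounds, censored data.

## 1 Introduction

Since Hoeffding (1948), U-statistics have been the standard estimators of quantities involving several observations, such as variances and rank correlations. Stute (1991) allowed these quantities to depend on covariates by inserting Nadaraya–Watson weights.

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R^q$. The law $P$ of $X$ is called the design. Write $K_{t,h}(x)=K((t-x)/h)$, and let $I(m,n)$ be the set of $m$-tuples of distinct indices in $\{1,\dots,n\}$. Stute's estimator is $\widehat r_n=U_n(g,\mathbf t;h)/U_n(1,\mathbf t;h)$, where

$$U_n(g,\mathbf t;h)=\frac{(n-m)!}{n!}\sum_{\mathbf i\in I(m,n)}g(Y_{\mathbf i})\prod_{j=1}^mh^{-d}K_{t_j,h}(X_{i_j}).$$

For a class $\mathscr F$ of functions $g$, data-driven bandwidths lead to the study of

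$$\Delta_n(l)=\sup_{h\ge l}\ \sup_{g\in\mathscr F}\ \sup_{\mathbf t\in\mathbb R^{dm}}|U_n(g,\mathbf t;h)-\mathbb EU_n(g,\mathbf t;h)|.$$

For designs with a bounded density, uniform in bandwidth bounds are due to Einmahl and Mason (2005) when $m=1$, and to Dony and Mason (2008) for general $m$. To treat singular designs, Kim et al. (2019) introduced the volume dimension

$$d_{\rm vol}=\sup\Big\{\nu\ge0:\ \limsup_{r\to0}\ \sup_xr^{-\nu}P(\mathbb B(x,r))<\infty\Big\},$$

where $\mathbb B(x,r)$ is the closed ball. The work closest to ours is Bouzebda et al. (2023). For a bounded VC-type class, $\nu<d_{\rm vol}$ and $l=c(\log n/n)^{1/dm}$, their Theorem 2.5 gives

$$\Delta_n(l)\le C\sqrt{\frac{|\log l|\vee\log(2/\delta)}{n\,l^{m(2d-\nu)}}}\tag{1.1}$$

with probability at least $1-\delta$. Their Theorem 2.6 is an almost sure version under a conditional moment of order $p>2$. No lower bound is given. Their rate for $\widehat r_n$ itself assumes a bounded, positive Lebesgue density, in which case $d_{\rm vol}=d$.

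The purpose of this paper is to replace these bounds by two-sided ones.

- Theorem 2.1 gives the worst-case order of $\Delta_n(l)$ for each design and each $p\in(1,\infty]$, so infinite variance is allowed. For $m\ge2$, one outlying response is multiplied by the counts of $m-1$ other windows. Its effect is measured by $\sum_QP(Q)^p$, summed over grid cubes of side $l$.
- Theorem 2.4 gives the worst-case order of the stochastic error of $\widehat r_n$, without a density. This depends on the smallest window probabilities, on a sum of their powers of order $1-p$, and on the number of windows.

Two ingredients of our rates have precedents. First, in the Gaussian regime the effective sample size does not deteriorate with $m$. This is visible in Stute's central limit theorem, and Graham et al. (2021) and Ding (2026) proved it uniformly in location for network regression with a bounded design density and one bandwidth sequence. Second, the functional $D$ in (2.1) is, up to constants, the one found by Blanchard and Voráček (2024) for maxima of binomial deviations, following Cohen and Kontorovich (2023). The contribution here lies in the heavy-tail terms, the interaction between windows when $m\ge2$, and lower bounds that match for each design and order. Both upper bounds follow from one weighted inequality, whose proof uses the averaging device of Hoeffding (1963). Weighted sup-norms were studied for density estimators by Giné et al. (2004).

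Section 2 states the main results. Section 3 treats censoring, Section 4 nearest-neighbour bandwidths, and Section 5 contains some remarks. The proofs are in Section 6, and the published inequalities that they use are recalled in the Appendix.

## 2 Main Results

Throughout, $n\ge m$, $0<\delta\le1/e$ and $L_k=\log(k/\delta)$. To avoid measurability questions, we assume that the suprema in our statements can be taken over fixed countable sets of parameters. A uniformly bounded class is *of VC type* if its covering numbers satisfy $\mathcal N(\cdot,L_2(Q),\varepsilon)\le(A_1/\varepsilon)^v$ for all probability measures $Q$ and $0<\varepsilon<1$.

**Assumption 1.** The class $\mathscr F$ has a measurable envelope $F$ and, with $Q$ ranging over finitely supported probability measures,

$$J=\int_0^1\sup_Q\sqrt{1+\log\mathcal N(\mathscr F,L_2(Q),\varepsilon\|F\|_{L_2(Q)})}\,d\varepsilon<\infty.$$

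**Assumption 2.** For some $p\in(1,\infty]$, we have $\mathbb E(F^p(Y_1,\dots,Y_m)\mid X_1,\dots,X_m)\le M^p$ almost surely. For $p=\infty$ this means $F\le M$.

**Assumption 3.** We have $|K|\le\kappa$, and $\{K_{t,h}:t\in\mathbb R^d,\ h>0\}$ is of VC type.

Assumption 1 is weaker than the VC condition behind (1.1). The positive constants $c,C$ may change from line to line. They depend only on $m,d,p,J,K$ and the constants in the hypotheses, and not otherwise on $P,n,l,\delta$ or $M$.

An *admissible response* is a conditional law of a real $Y$ given $X$, together with one function $g$, such that $\mathscr F=\{g\}$ satisfies Assumption 2 with $M=1$.

### 2.1. The U-process

Partition $\mathbb R^d$ into half-open grid cubes of side $l$. List the cubes of positive probability as $Q_1,Q_2,\dots$, so that the expected counts $\lambda_k=nP(Q_k)$ are nonincreasing. Put

$$\phi(\lambda,L)=\begin{cases}\sqrt{\lambda L},&L\le\lambda,\\ L/\log(eL/\lambda),&L>\lambda,\end{cases}\qquad D=n\wedge\sup_k\phi(\lambda_k,L_k),\tag{2.1}$$

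and

$$R=D(\lambda_1+D)^{m-1}+\Big(\frac n\delta\Big)^{1/p}\Big(n+\sum_k\lambda_k^p\Big)^{(m-1)/p}.\tag{2.2}$$

Here and below, terms carrying the factor $\delta^{-1/p}$ are omitted when $p=\infty$.

**Theorem 2.1.** *Let Assumption 3 hold, with $|K(u)|\le\kappa(1+|u|)^{-d-\eta}$ for some $\eta>0$. Let $P$ and $l>0$ be arbitrary.*

*(a) Under Assumptions 1 and 2,*

$$\mathbb P\Big\{\sup_{n'\ge n}\Delta_{n'}(l)>CM(nl^d)^{-m}R\Big\}\le\delta.$$

*(b) If $\int K=1$, there is an admissible response for which*

$$\mathbb P\{\Delta_n(l)\ge c(nl^d)^{-m}R\}\ge c\delta.$$

Multiplying $\delta$ by a constant changes $R$ by at most a constant factor. Hence, for $\delta$ below a fixed constant, the largest $(1-\delta)$-quantile of $\Delta_n(l)$ over admissible responses has exact order $(nl^d)^{-m}R$. The kernel may change sign.

The following consequence allows a direct comparison with Bouzebda et al. (2023).

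**Corollary 2.2.** *In the setting of Theorem 2.1(a), suppose that $P(\mathbb B(x,r))\le A_2r^\nu$ for all $x,r$, where $0<\nu\le d$. Fix $c_0>0$. If $l\le1$ and $nl^\nu\ge c_0\log(1/(l\delta))$, then*

$$\frac R{(nl^d)^m}\le Cl^{m(\nu-d)}\left\{\sqrt{\frac{\log(1/(l\delta))}{nl^\nu}}+\big(\delta\,n^{p-1}l^{\nu(p+m-1)}\big)^{-1/p}\right\}.\tag{2.3}$$

*If $p>2$, let $a_n^\nu=c_0(\log n/n)^{(p-2)/(p+2m-2)}$, the exponent being $1$ for $p=\infty$. Then, almost surely,*

$$\limsup_{n\to\infty}\ \sup_{a_n\le h\le1}\frac{\sqrt{nh^{2m(d-\nu)+\nu}}\ \Delta_n(h)}{\sqrt{|\log h|\vee\log\log n}}\le CM.\tag{2.4}$$

This gains a factor $h^{(m-1)\nu/2}$ over their Theorems 2.5 and 2.6. The bandwidth range is also wider, unless $m=1$ and $\nu=d$.

The decay condition of Theorem 2.1 covers compactly supported, Gaussian and Student kernels, whereas the integrability condition of Bouzebda et al. (2023) allows slower decay. For bounded classes, the next bound needs no decay.

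**Proposition 2.3.** *Let Assumption 3 hold, let $F\le M$, and let $\mathscr F/M$ be of VC type. Put $L=\log(n/\delta)$ and $\sigma_s=\sup_{t,\,h\ge l}\mathbb E|(l/h)^dK_{t,h}(X)|^s$. With probability at least $1-\delta$,*

$$\Delta_n(l)\le CM(nl^d)^{-m}\sqrt{L(n\sigma_2+L)}\,(n\sigma_1+L)^{m-1}.$$

Under the hypotheses of (1.1), $\sigma_1^2\le\sigma_2\le Cl^\nu$, $|\log l|\asymp\log n$ and $L\le Cnl^\nu$. Thus (1.1) is recovered for those kernels too.

### 2.2. The estimator

Let $K\ge0$, and let $\mathcal T$ be a set of pairs $(t,h)$. We allow each coordinate its own bandwidth. For $\boldsymbol\tau=((t_j,h_j))_{j\le m}\in\mathcal T^m$, let $\widehat r_n(g,\boldsymbol\tau)$ be Stute's ratio with weights $\prod_jK_{t_j,h_j}$, set to zero when its denominator vanishes. Let $\widehat{\mathbb E}\widehat r_n(g,\boldsymbol\tau)$ be the ratio of the expectations of its numerator and denominator, and put

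$$\mathcal E_n(\mathcal T)=\sup_{g\in\mathscr F}\ \sup_{\boldsymbol\tau\in\mathcal T^m}|\widehat r_n(g,\boldsymbol\tau)-\widehat{\mathbb E}\widehat r_n(g,\boldsymbol\tau)|.$$

A Borel set $Q$ *serves* $(t,h)$ with constant $A$ if $K_{t,h}$ vanishes outside $Q$ and $0<P(Q)\le A\,\mathbb EK_{t,h}(X)$. Sets $Q_1,\dots,Q_N$ form a *frame* for $\mathcal T$ if, for one constant $A$:

1. every pair in $\mathcal T$ is served by some $Q_k$;
2. each $Q_k$ serves a pair $(x_k,h_k)\in\mathcal T$, and the sets $\{K_{x_k,h_k}>0\}$ are disjoint.

We order a frame so that $\mu_k=nP(Q_k)$ is **nondecreasing**, and set

$$\Gamma=\begin{cases}\max_k\sqrt{L_k/\mu_k},&m=1,\\ \sqrt{L_N/\mu_1},&m\ge2,\end{cases}\qquad R^\circ=\Gamma+\Big(\frac{N^{m-1}}\delta\sum_{k=1}^N\mu_k^{1-p}\Big)^{1/p}.$$

**Theorem 2.4.** *Let $K\ge0$ satisfy Assumption 3. Suppose that $\mathcal T$ has a frame with $\mu_1\ge C_0\log(N/\delta)$, where $C_0$ is a sufficiently large constant.*

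*(a) Under Assumptions 1 and 2, $\mathbb P\{\mathcal E_n(\mathcal T)>CMR^\circ\}\le\delta$.*

*(b) There is an admissible response for which $\mathbb P\{\mathcal E_n(\mathcal T)\ge cR^\circ\}\ge c\delta$.*

**Remark 2.5.** Frames exist under the following condition.

**(D)** The support $S$ of $P$ is compact, and $P(\mathbb B(x,2r))\le A_3P(\mathbb B(x,r))$ for $x\in S$ and $r>0$. The kernel is nonnegative, vanishes outside $\mathbb B(0,1)$, and is bounded away from zero near the origin.

Indeed, let $\mathcal T=\mathbb X\times[l,2l]$ for any nonempty $\mathbb X\subset S$. Choose a maximal family $x_k\in\mathbb X$ with mutual distances greater than $2l$, and take $h_k=l$ and $Q_k=\mathbb B(x_k,4l)$. The constant $A$ depends only on $A_3$ and $K$. A range of $s$ dyadic bandwidth intervals is handled by replacing $\delta$ with $\delta/s$.

### 2.3. Examples

**Example 2.6.** Assume (D), and suppose that $P(\mathbb B(x,r))\asymp r^\nu$ for $x\in S$ and $r\le1$, with $\nu>0$. For $\mathcal T=S\times[l,2l]$ we have $N\asymp l^{-\nu}$ and $\mu_k\asymp nl^\nu$, so $R^\circ$ has the order of the braces in (2.3). Let $1<p<\infty$ and $nl^\nu/\log n\to\infty$. Then $\mathcal E_n(\mathcal T)\to0$ in probability, uniformly over admissible responses, if and only if

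$$n^{p-1}l^{\nu(p+m-1)}\to\infty.$$

**Example 2.7.** Let $P$ be the self-similar measure on the middle-third Cantor set with weights $\alpha>\beta=1-\alpha>0$. Then $d_{\rm vol}=\log(1/\alpha)/\log3$. Take $K$ as in (D), $l=3^{-j}$ with $j\ge1$, and $n\beta^j\ge C_0\log(2^j/\delta)$.

There are $\binom ji$ cubes of mass $\alpha^j(\beta/\alpha)^i$, and their ranks are at most $(j+1)^i$. The order of $D$ is therefore attained at $i=1$, and

$$R\asymp(n\alpha^j)^{m-1/2}\sqrt{\log(j/\delta)}+(n/\delta)^{1/p}n^{m-1}(\alpha^p+\beta^p)^{j(m-1)/p}.$$

A design as in Example 2.6 with the same volume dimension has the larger number $\alpha^{p-1}$ in place of $\alpha^p+\beta^p$. For $m\ge2$, the two heavy-tail terms differ by a power of $l$.

For the estimator, take $\mathcal T=S\times[l/4,l/2]$. The $l/2$-neighbourhoods of the $2^j$ construction intervals form a frame, and the same counting gives

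$$R^\circ\asymp\sqrt{\frac{\log(j_m/\delta)}{n\beta^j}}+\left(\frac{\{2^{m-1}(\alpha^{1-p}+\beta^{1-p})\}^j}{\delta\,n^{p-1}}\right)^{1/p},$$

where $j_1=j$ and $j_m=2^j$ for $m\ge2$. The effective sample size is $n\beta^j$, which is much smaller than $nl^{d_{\rm vol}}$. Passing from $m=1$ to $m=2$ also changes $\log\log(1/l)$ into $\log(1/l)$.

## 3 Extension to the Censored Case

Let $Y\ge0$ be censored by $W\ge0$, which is independent of $(X,Y)$. Assume that both have continuous distribution functions, and denote that of $W$ by $G$. We observe $(X_i,Y_i\wedge W_i,\mathbb 1\{Y_i\le W_i\})$, and $G_n^*$ is the Kaplan–Meier estimator of $G$.

As in Bouzebda et al. (2023), suppose that $F$ vanishes outside $[0,y_0]^m$, where $\mathbb P(Y\wedge W>y_0)>0$. In $U_n(g,\cdot)$ and in the numerator of $\widehat r_n$, replace $g(Y_{\mathbf i})$ by the observable quantity

$$g(Y_{\mathbf i})\prod_{j=1}^m\frac{\mathbb 1\{Y_{i_j}\le W_{i_j}\}}{1-G_n^*(Y_{i_j})},\qquad 0/0=0.\tag{3.1}$$

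The centrings are unchanged.

**Theorem 3.1.** *Suppose that $\log(1/\delta)\le cn$. Under their respective hypotheses, the bounds of Theorem 2.1(a), with $n'=n$, and of Theorem 2.4(a) hold for the censored statistics with probability at least $1-3\delta$. The constants now also depend on $\mathbb P(Y\wedge W>y_0)$.*

## 4 Bandwidth Selection by Nearest Neighbours

Example 2.7 shows that a constant bandwidth is penalized by the lightest windows. Nearest-neighbour bandwidths equalize the window probabilities. They were studied for $m=1$ by Kpotufe (2011) and Portier (2021), and for conditional U-statistics of functional data by Bouzebda and Nezzal (2022). Bouzebda et al. (2023) left their treatment in the intrinsic-dimension setting open.

Let $\widehat h(t)$ be the distance from $t$ to its $k_n$-th nearest neighbour among $X_1,\dots,X_n$.

**Corollary 4.1.** *Let Assumptions 1–3 and (D) hold, and let $P$ have no atoms. If $C\log(n/\delta)\le k_n\le n/4$, then with probability at least $1-2\delta$,*

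$$\mathcal E_n\big(\{(t,\widehat h(t)):t\in S\}\big)\le CM\left\{\sqrt{\frac{\log(n/(k_n\delta))}{k_n}}+\Big(\frac{n^m}{\delta\,k_n^{p+m-1}}\Big)^{1/p}\right\}.$$

No dimension appears in the exponents. The centring, evaluated at the random bandwidths, is an average of $r^{(m)}(g,\cdot)$ over $\prod_j\mathbb B(t_j,\widehat h(t_j))$. The bias is therefore at most the oscillation of the regression function on this set.

## 5 Concluding Remarks and Future Works

The Rényi dimension of order $s$ describes the scaling of $\sum_QP(Q)^s$, and the volume dimension corresponds to $s=\infty$. In this language, the U-process involves the orders $\infty$ and $p$, while the estimator involves the orders $-\infty$, $1-p$ and $0$.

Our lower bounds hold for each fixed design, but the least favourable response may depend on $n$, the bandwidth and $\delta$. A particular smooth model can have a smaller error. We have not determined the limiting constants, the exact rate for slowly decaying kernels, or the rate of the estimator when no frame exists.

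## 6 Mathematical Developments

By scaling, we take $M=1$. The function $\phi$ is nondecreasing in both arguments and homogeneous of degree one. With $\log(er)\le2\sqrt r$ for $r\ge1$, this gives

$$\phi(\lambda,sL)\le s\phi(\lambda,L)\ \ (s\ge1),\qquad\sqrt{\lambda(\lambda\wedge L)}\le\phi(\lambda,L),\qquad\sqrt{\lambda L}\le2\phi(\lambda,L).\tag{6.1}$$

If $\xi$ is binomial with mean at most $\lambda$, Bennett's inequality gives $\mathbb P(|\xi-\mathbb E\xi|>u)\le2\exp\{-\frac u2\log(1+u/\lambda)\}$. Hence

$$\mathbb P\{|\xi-\mathbb E\xi|>4\phi(\lambda,L)\}\le2e^{-L}.\tag{6.2}$$

For $L\le\lambda$, this uses $\log(1+x)\ge x\log2$ on $[0,1]$. For $L>\lambda$, it uses $4\phi(\lambda,L)/\lambda\ge\sqrt{eL/\lambda}$.

### 6.1. A weighted inequality

**Lemma 6.1.** *Let $\xi_1,\dots,\xi_r$ be i.i.d. Let $\mathcal H$ have a finite entropy integral, as in Assumption 1, for an envelope of $L_p$-norm at most $1$. Put $T=\sup_{f\in\mathcal H}|\sum_i(f(\xi_i)-\mathbb Ef)|$. For $L\ge1$ and $u>0$,*

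$$\mathbb E\big(T-C\sqrt{r(r\wedge L)}-u\big)_+\le C\sqrt r\,e^{-L}+Cru^{1-p}.$$

*For $p=\infty$, this holds with $u=0$ and without the last term.*

*Proof.* If $p\le2$, Theorem 7.1 gives $\mathbb ET^p\le Cr$, and $(T-u)_+\le T^pu^{1-p}$.

If $p>2$, the same theorem gives $\mathbb ET\le C\sqrt r$. For finite $p$, integrating Theorem 7.2 yields

$$\mathbb E(T-2\mathbb ET-v)_+\le C\sqrt r\,e^{-v^2/(3r)}+Crv^{1-p}.$$

Take $v=\sqrt{3r(r\wedge L)}+u$. If $L\le r$, the exponential is at most $e^{-L}$. Otherwise it is at most $e^{-v/\sqrt3}\le Cv^{1-p}$.

For $p=\infty$, use the bounded differences inequality when $L\le r$, and $T\le2r$ when $L>r$. ∎

Now let $Q_1,Q_2,\dots$ be any Borel sets, possibly overlapping and in any order, with $\lambda_k=nP(Q_k)>0$. Let $\Psi_k$ be a class of functions vanishing outside $Q_k$. We assume that these classes are bounded and of VC type, with constants independent of $k$.

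For $\mathbf k=(k_1,\dots,k_m)$, let $\mathcal H_{\mathbf k}$ consist of the kernels $g(\mathbf y)\prod_j\psi_j(x_j)$ with $g\in\mathscr F$ and $\psi_j\in\Psi_{k_j}$. This class has envelope $CF$ and entropy integral at most $C$. To see this, cover $\mathscr F$ in $L_2(Q)$, and cover each $\Psi_{k_j}$ under the probability measure proportional to $F^2dQ$.

Write $U_n(f)$ for the U-statistic with kernel $f$. Given weights $a_k>0$, put $a_{\mathbf k}=\prod_ja_{k_j}$ and

$$Z_{n'}=n^m\sup_{\mathbf k}a_{\mathbf k}\sup_{f\in\mathcal H_{\mathbf k}}|U_{n'}(f)-\mathbb Ef|.$$

For $\mathbf x\in[0,\infty)^m$, define

$$\Xi(\mathbf x;L)=\max_j\sqrt{x_j(x_j\wedge L)}\prod_{i\ne j}x_i.$$

This function is nondecreasing in each coordinate and is at most $\prod_jx_j$. The maximum is attained at a smallest coordinate. Finally, set

$$\Lambda=\sup_ka_k\lambda_k,\qquad D_a=\sup_ka_k\{n\wedge\phi(\lambda_k,L_k)\},$$

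$$B=\sup_{\mathbf k}a_{\mathbf k}\,\Xi\big((\lambda_{k_j})_j;L_{\max\mathbf k}\big),\qquad H=\Big(\frac1\delta\sum_ka_k^p\lambda_k\Big)^{1/p}\Big(\sum_ka_k^p(\lambda_k+\lambda_k^p)\Big)^{(m-1)/p},$$

with $H=0$ if $p=\infty$.

**Proposition 6.2.** *Let Assumptions 1 and 2 hold, and let these four quantities be finite. With $\rho=D_a(\Lambda+D_a)^{m-1}+B+H$,*

$$\mathbb P\Big\{\sup_{n'\ge n}Z_{n'}>C\rho\Big\}\le\delta/2.$$

*Proof. Step 1: independent samples.* Let $I_1,\dots,I_m$ be disjoint blocks of $n_0=\lfloor n/m\rfloor$ indices. The statistic $U_n(f)$ is the mean, over permutations of the sample, of the average $V(f)$ of $f$ over $I_1\times\dots\times I_m$. For convex nondecreasing $\Phi$, Jensen's inequality gives

$$\mathbb E\Phi\big(\sup_f|U_n(f)-\mathbb Ef|\big)\le\mathbb E\Phi\big(\sup_f|V(f)-\mathbb Ef|\big).\tag{6.3}$$

Put $Z^*=n_0^m\sup_{\mathbf k}a_{\mathbf k}\sup_{\mathcal H_{\mathbf k}}|V(f)-\mathbb Ef|$. It suffices to prove

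$$\mathbb E(Z^*-C\rho)_+\le C\delta\rho.\tag{6.4}$$

Indeed, (6.3) and $n\le2mn_0$ transfer (6.4) to $Z_n$. Since $(Z_{n'})$ is a reverse submartingale, Doob's inequality then gives the proposition.

*Step 2: the counts.* Let $n_{jk}=\#\{i\in I_j:X_i\in Q_k\}$ and $\zeta=\sup_{j,k}a_k|n_{jk}-\mathbb En_{jk}|$. By (6.1) and (6.2), for $s\ge1$,

$$\mathbb P(\zeta>12sD_a)\le2m\sum_ke^{-3sL_k}\le C\delta e^{-s}.$$

Put $\Theta=\zeta(\Lambda+\zeta)^{m-1}$. Since $\Theta\le\rho(1\vee\zeta/D_a)^m$, integration gives

$$\mathbb E(\Theta-C\rho)_+\le C\delta\rho.\tag{6.5}$$

Write $\Xi_{\mathbf k}=\Xi((n_{jk_j})_j;L_{\max\mathbf k})$. If $n_{jk_j}>2\lambda_{k_j}$ for some $j$, then $a_{k_j}n_{jk_j}\le2\zeta$, while every weighted count is at most $\Lambda+\zeta$. If there is no such $j$, we use the monotonicity of $\Xi$. In both cases,

$$a_{\mathbf k}\Xi_{\mathbf k}\le2\Theta+2^mB.\tag{6.6}$$

*Step 3: one tuple of sets.* Fix $\mathbf k$, and condition on the indicators $\mathbb 1\{X_i\in Q_{k_j}\}$ for $i\in I_j$, $j\le m$. The selected observations form $m$ independent i.i.d. samples. Under the product of their laws, $F$ has $L_p$-norm at most $1$.

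Let $\theta(f)$ be the mean of $f$ under this product law, so that $|\theta(f)|\le C$. The conditional mean of $n_0^mV(f)$ is $\theta(f)\prod_jn_{jk_j}$, and its unconditional mean is $\theta(f)\prod_j\mathbb En_{jk_j}$. Let $S_{\mathbf k}$ be the supremum over $\mathcal H_{\mathbf k}$ of its absolute deviation from the conditional mean. Telescoping the products gives

$$Z^*\le\sup_{\mathbf k}a_{\mathbf k}S_{\mathbf k}+C\Theta.\tag{6.7}$$

Put $r=\min_jn_{jk_j}$. If $r=0$, then $S_{\mathbf k}=0$, and we set $b=0$. Otherwise put $b=r^{-1}\prod_jn_{jk_j}$. Permute each selected sample independently, and match the first $r$ points of the $m$ samples. The full sum is $b$ times the average, over these permutations, of a sum of $r$ i.i.d. terms.

We apply Jensen's inequality and Lemma 6.1, with $L=(m+1)L_{\max\mathbf k}$ and $u=H/(a_{\mathbf k}b)$. Both $b\sqrt r$ and $b\sqrt{r(r\wedge L)}$ are at most $C\Xi_{\mathbf k}$. Hence $e_{\mathbf k}=(a_{\mathbf k}S_{\mathbf k}-Ca_{\mathbf k}\Xi_{\mathbf k}-H)_+$ satisfies

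$$\mathbb Ee_{\mathbf k}\le C\Big(\frac\delta{\max\mathbf k}\Big)^{m+1}\mathbb E(a_{\mathbf k}\Xi_{\mathbf k})+CH^{1-p}a_{\mathbf k}^p\,\mathbb E(rb^p).\tag{6.8}$$

The last term is absent if $p=\infty$.

*Step 4: summation.* By (6.5) and (6.6), $\mathbb E(a_{\mathbf k}\Xi_{\mathbf k})\le C\rho$. Also $\sum_{\mathbf k}(\max\mathbf k)^{-m-1}\le2m$. For finite $p$,

$$rb^p\le\sum_jn_{jk_j}\prod_{i\ne j}n_{ik_i}^p,\qquad\mathbb En_{ik}^p\le C(\lambda_k+\lambda_k^p).$$

Independence of the blocks gives $\sum_{\mathbf k}a_{\mathbf k}^p\mathbb E(rb^p)\le C\delta H^p$. Summing (6.8), we obtain $\sum_{\mathbf k}\mathbb Ee_{\mathbf k}\le C\delta\rho$.

By (6.6) and (6.7), $Z^*\le C(\Theta+B)+H+\sum_{\mathbf k}e_{\mathbf k}$. Together with (6.5), this proves (6.4). ∎

### 6.2. Proof of Theorem 2.1(a)

Take the ordered grid cubes, with points $z_k\in Q_k$. For $h\ge l$, put

$$v_k=(1+|t-z_k|/h)^{-d-\eta/2},\qquad\psi_{k,t,h}=v_k^{-1}K_{t,h}\mathbb 1_{Q_k}.$$

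On $Q_k$ we have $1+|t-x|/h\asymp1+|t-z_k|/h$. Therefore, $P$-almost everywhere,

$$h^{-d}K_{t,h}=l^{-d}\sum_k(l/h)^dv_k\,\psi_{k,t,h},\qquad\sum_k(l/h)^dv_k\le C,\tag{6.9}$$

where the last bound follows by comparison with an integral.

Moreover, $|\psi_{k,t,h}|\le Cv_k^\gamma$ with $\gamma=\eta/(2d+\eta)$. So each $\psi_{k,t,h}$ either has sup-norm at most $\varepsilon$, or equals $bK_{t,h}\mathbb 1_{Q_k}$ with $1\le b\le(C/\varepsilon)^{1/\gamma}$. A grid for $b$ and Assumption 3 show that $\Psi_k=\{\psi_{k,t,h}:t\in\mathbb R^d,\ h\ge l\}$ is of VC type, uniformly in $k$ and $l$.

Apply Proposition 6.2 with $a_k=1$. By (6.9), $\Delta_{n'}(l)\le C(nl^d)^{-m}Z_{n'}$. Here $\Lambda=\lambda_1$, $D_a=D$, and $H$ is the second term of (2.2). The smallest of the $\lambda_{k_j}$ is $\lambda_{\max\mathbf k}$, so (6.1) and $\lambda_k\le n$ give $B\le\lambda_1^{m-1}D$. Thus $\rho\le2R$. ∎

### 6.3. Proof of Theorem 2.4(a)

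Let $V_n(g)$ be the U-statistic with kernel $g\prod_j(K_{t_j,h_j}/\mathbb EK_{t_j,h_j})$. Then $\mathbb EV_n(1)=1$, $|\mathbb EV_n(g)|\le1$, and

$$\widehat r_n-\widehat{\mathbb E}\widehat r_n=\frac{V_n(g)-\mathbb EV_n(g)-(V_n(1)-1)\mathbb EV_n(g)}{V_n(1)}.$$

Apply Proposition 6.2 to the frame, with $a_k=1/\mu_k$ and $\Psi_k=\{bK_{t,h}\mathbb 1_{Q_k}:0\le b\le A,\ (t,h)\in\mathcal T\}$. If $Q_k$ serves $(t,h)$, then $K_{t,h}/\mathbb EK_{t,h}\in na_k\Psi_k$. Hence $|V_n(g)-\mathbb EV_n(g)|\le Z_n$.

We have $\Lambda=1$ and $D_a\vee B\le\Gamma\le1$. Since $\mu_k\ge1$, $H$ has the order of the second term of $R^\circ$. Thus $Z_n\le CR^\circ$ with probability at least $1-\delta/2$.

A second application, to the class $\{1\}$ with $p=\infty$, gives $\sup_{\boldsymbol\tau}|V_n(1)-1|\le C\Gamma$ with the same probability. This is at most $1/2$ when $C_0$ is large, and the result follows. ∎

### 6.4. Two tools for the lower bounds

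Attach to each $X_i$ a uniform variable $\upsilon_i$ on $[0,1)$ and finitely many random signs, all independent. Let $Y_i$ be a one-to-one Borel coding of $X_i$ and these variables as a real number. Then $g$ may depend on all of them.

Every $g$ below has as a factor a sign attached to its first argument. Its conditional mean given the covariates is therefore zero, and all centrings vanish.

**Lemma 6.3.** *Let $T_1,\dots,T_N$ be linear forms in independent random signs. Suppose that there are disjoint sets of signs, of sizes $s_1,\dots,s_N\ge1$, such that the coefficients of $T_j$ on the $j$-th set are at least $b_j>0$. For $L>0$,*

$$\mathbb P\Big\{\max_jT_j\ge\tfrac15\min_jb_j\sqrt{s_j(s_j\wedge L)}\Big\}\ge c\min(1,Ne^{-L}).$$

*Proof.* In the $j$-th set choose $r_j=\lceil(s_j\wedge L)/3\rceil$ disjoint groups of size $\lfloor s_j/r_j\rfloor$. By symmetry and the Paley–Zygmund inequality, a group contributes at least $\frac12b_j\lfloor s_j/r_j\rfloor^{1/2}$ with probability at least $3/32>e^{-3}$.

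Let $E_j$ be the event that all $r_j$ groups do so. These events are independent, and $\mathbb P(E_j)\ge e^{-3-L}$. On $E_j$, the groups contribute at least $\frac15b_j\sqrt{s_j(s_j\wedge L)}$. The rest of $T_j$ is symmetric and independent of $E_j$.

Let $\chi$ count the $j$ for which $E_j$ occurs and the rest of $T_j$ is nonnegative. With $s=\sum_j\mathbb P(E_j)$, we have $\mathbb E\chi\ge s/2$ and $\mathbb E\chi^2\le s+s^2$. Hence $\mathbb P(\chi>0)\ge s/(4+4s)$. ∎

The next construction produces a single outlier, whose value selects the windows with which it interacts.

**Lemma 6.4.** *Let $p<\infty$. Let $O_k$ be disjoint Borel sets with $\ell_k=nP(O_k)>0$, and let $a_k>0$. Let $\mathcal S$ be a nonempty set of indices with $\ell_k\ge C_1$, where $C_1=C_1(m)$ is large. Put*

$$\alpha=\sum_ka_k^p\ell_k,\qquad\beta=\sum_{k\in\mathcal S}(a_k\ell_k)^p,$$

*and suppose that $\sup_ka_k^p\le\alpha<\infty$. There is an admissible response for which the following holds with probability at least $\delta/3$. All nonzero values $g(Y_{\mathbf i})$ have the same sign, and for some $\mathbf k$,*

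$$a_{\mathbf k}\Big|\sum_{\mathbf i\in I(m,n)}g(Y_{\mathbf i})\prod_j\mathbb 1_{O_{k_j}}(X_{i_j})\Big|\ge c(\alpha/\delta)^{1/p}\beta^{(m-1)/p}.$$

*Proof.* For each $k_1$, partition $[0,\delta a_{k_1}^p/\alpha)$ into intervals $J_{\mathbf k}$, indexed by $(k_2,\dots,k_m)\in\mathcal S^{m-1}$, of lengths

$$\pi_{\mathbf k}=\frac{\delta a_{k_1}^p}\alpha\prod_{j=2}^m\frac{(a_{k_j}\ell_{k_j})^p}\beta.$$

For such a $\mathbf k$, put $g=\varepsilon_1\pi_{\mathbf k}^{-1/p}\mathbb 1\{\upsilon_1\in J_{\mathbf k}\}$ when $X_j\in O_{k_j}$ for all $j$. Put $g=0$ otherwise. This response is admissible.

Call observation $i$ *$\mathbf k$-special* if $X_i\in O_{k_1}$ and $\upsilon_i\in J_{\mathbf k}$. These events are disjoint in $\mathbf k$, and their total probability is $\delta/n$.

Given that $i$ is $\mathbf k$-special, no other observation is special with probability at least $1-\delta$. By Chebyshev's inequality, with probability at least $3/4$, every $O_{k_j}$ with $j\ge2$ contains at least $\ell_{k_j}/4\ge2m$ other observations. Summing over the disjoint possibilities $(i,\mathbf k)$, all this happens with probability at least $\delta(3/4-\delta)\ge\delta/3$.

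In that case every nonzero value has sign $\varepsilon_i$, and at least $c\prod_{j\ge2}\ell_{k_j}$ terms of the sum equal $\varepsilon_i\pi_{\mathbf k}^{-1/p}$. Finally,

$$a_{\mathbf k}\pi_{\mathbf k}^{-1/p}\prod_{j\ge2}\ell_{k_j}=(\alpha/\delta)^{1/p}\beta^{(m-1)/p}.\qquad∎$$

### 6.5. Proof of Theorem 2.1(b)

*Reduction to a positive kernel.* Let $\omega(u)=(1+|u|/b)^{-d-\eta}$. Since $\int K=1$,

$$\Big|\frac{K*\omega(u)}{\omega(u)}-1\Big|\le\int|K(v)|\,\Big|\frac{\omega(u-v)}{\omega(u)}-1\Big|\,dv.$$

On $|v|\le(b+|u|)/2$, the integrand is at most $C|K(v)|\min(1,|v|/b)$. The remaining integral is at most

$$\int_{|v|>b/2}|K|+C(b+|u|)^{-d-\eta}\|\omega\|_1/\omega(u)\le Cb^{-\eta}.$$

For a large $b$ depending only on $K$, it follows that $\widetilde K=K*\omega\ge\omega/2>0$. Integrating $U_n(g,\mathbf t-l\mathbf v;l)$ against $\prod_j\omega(v_j)$ gives

$$\Delta_n(l)\ge c(nl^d)^{-m}\sup_{\mathbf t}|\widetilde S(\mathbf t)|,\qquad\widetilde S(\mathbf t)=\sum_{\mathbf i\in I(m,n)}g(Y_{\mathbf i})\prod_j\widetilde K_{t_j,l}(X_{i_j}).$$

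Note that $\widetilde K_{t,l}(x)\ge c$ whenever $t$ and $x$ lie in the same cube. It suffices to attain each term of $R$ separately, and then to use the response belonging to the larger one.

*The first term.* Take $g=\varepsilon_1$, and let $C_2$ be a large constant.

If $D\le C_2$, then $\lambda_1\le C_2^2$, so the first term is bounded. At $\mathbf t=(X_1,\dots,X_m)$, the coefficient of $\varepsilon_1$ in $\widetilde S$ is at least $c$. Hence $|\widetilde S|\ge c$ with probability at least $1/2$.

Suppose that $D>C_2$. Choose $k$ with $\phi(\lambda_k,L_k)\ge D/2$, and put $L=L_k$ and $n_1=\lfloor n/2\rfloor$. We claim that some integer $s$ satisfies

$$\sqrt{s(s\wedge L)}\ge D/32,\qquad\mathbb P\{\mathrm{Bin}(n_1,\lambda_k/n)\ge s\}\ge\tfrac12e^{-L/2}.\tag{6.10}$$

If $L\le\lambda_k$, take $s=\lfloor n_1\lambda_k/n\rfloor\ge\lambda_k/4$. A binomial variable reaches the integer part of its mean with probability at least $1/2$, which gives (6.10).

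If $L>\lambda_k$, take $s=\lfloor D/16\rfloor$. Then $s\le n/16$ and $8s\le\phi(\lambda_k,L)\le L$. Form $s$ disjoint groups of at least $n/(4s)$ trials. Each group has a success with probability at least

$$\min\{1/2,\lambda_k/(8s)\}\ge\lambda_k/(eL).$$

All groups have one with probability at least $\exp\{-sL/\phi(\lambda_k,L)\}\ge e^{-L/8}$. This proves (6.10).

Let $\chi$ count the cubes among $Q_1,\dots,Q_k$ that contain at least $s$ of the first $n_1$ observations. Then $\bar\chi=\mathbb E\chi\ge ke^{-L/2}/2$. The counted events are pairwise negatively correlated (Mallows, 1968), so the Paley–Zygmund inequality gives

$$\mathbb P\{\chi\ge1\vee(\bar\chi/2)\}\ge c\min(1,\bar\chi).$$

Independently, with probability at least $1/2$, the cube $Q_1$ contains at least $\lfloor\lambda_1/2\rfloor$ of the remaining observations.

On both events, the fullest cube contains at least $\max\{2m,c(\lambda_1+D)\}$ points. Place $t_2,\dots,t_m$ in it, and place $t_1$ in each of the $\chi$ cubes in turn. The signs of the points in the cube of $t_1$ then have coefficients at least $c(\lambda_1+D)^{m-1}$.

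Apply Lemma 6.3 conditionally on the covariates, at level $L/2$. It gives $\sup|\widetilde S|\ge cD(\lambda_1+D)^{m-1}$ with overall probability at least

$$c\min(1,\bar\chi)\min\{1,(1\vee\bar\chi)e^{-L/2}\}\ge c\min(1,ke^{-L})=c\delta.$$

*The second term.* Let $p<\infty$ and $\beta=\sum_{\lambda_k\ge C_1}\lambda_k^p$. Since $\sum_k\lambda_k=n$, we have $n+\sum_k\lambda_k^p\asymp n\vee\beta$.

If $\beta>n$, apply Lemma 6.4 with $O_k=Q_k$ and $a_k=1$, so that $\alpha=n$. Choosing $t_j\in Q_{k_j}$ gives the required bound, because $\widetilde K$ is positive.

If $\beta\le n$, put $\pi=\delta/\binom nm$ and

$$g=\varepsilon_1\pi^{-1/p}\mathbb 1\{(\upsilon_1+\dots+\upsilon_m)\bmod1<\pi\}.$$

This response is admissible. The indicators belonging to different $m$-subsets are pairwise independent, so one of them equals $1$ with probability at least $\delta/(1+\delta)$. Evaluate $\widetilde S$ at the covariates of that subset. It is a linear form in the signs with one coefficient at least $c\pi^{-1/p}$. Hence $|\widetilde S|\ge c(n^m/\delta)^{1/p}$ with conditional probability at least $1/2$. ∎

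### 6.6. Proof of Theorem 2.4(b)

Put $w_k=K_{x_k,h_k}$, $O_k=\{w_k\ge1/(2A)\}$ and $\ell_k=nP(O_k)$. The frame conditions imply that the $O_k$ are disjoint and that $\mu_k/(2A\kappa)\le\ell_k\le\mu_k$.

Let $\Omega$ be the event that each $O_k$ contains at least $\ell_k/2$ observations and each $Q_k$ at most $2\mu_k$. For $C_0$ large, Chernoff's bounds give $\mathbb P(\Omega^c)\le2Ne^{-c\mu_1}\le\delta/8$. We may also assume that $\ell_k/2\ge\max(2m,C_1,L_N)$. On $\Omega$, for every $\mathbf k$,

$$\sum_{\mathbf i\in I(m,n)}\prod_jw_{k_j}(X_{i_j})\asymp\prod_j\mu_{k_j}.\tag{6.11}$$

*The term $\Gamma$.* Attach $N$ signs $\varepsilon_i^{(k)}$ to observation $i$, and take

$$g=\sum_k\varepsilon_1^{(k)}\mathbb 1\{w_k(X_m)>0\}.$$

Then $|g|\le1$. At the windows indexed by $\mathbf k$, the estimator is a linear form in the signs $(\varepsilon_i^{(k_m)})_i$. On $\Omega$, its coefficients are at least $c/\mu_{k_1}$ whenever $X_i\in O_{k_1}$. Different values of $k_m$ use disjoint sets of signs.

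For $m\ge2$, apply Lemma 6.3 to the tuples $(1,k,\dots,k)$, $k\le N$, with $L=L_N$. For $m=1$, choose $r$ maximizing $L_r/\mu_r$, and apply it to the windows $k\le r$ with $L=L_r$. In both cases, $\mathcal E_n(\mathcal T)\ge c\Gamma$ with probability at least $c\delta$.

*The heavy-tail term.* Apply Lemma 6.4 with $a_k=1/\mu_k$ and $\mathcal S=\{1,\dots,N\}$. Then $\alpha\asymp\sum_k\mu_k^{1-p}$ and $\beta\asymp N$. The event of that lemma and $\Omega$ occur together with probability at least $\delta/3-\delta/8$. On their intersection, $w_k\ge\mathbb 1_{O_k}/(2A)$ and (6.11) give the second term of $R^\circ$. ∎

### 6.7. Proof of Corollary 2.2

Put $L=\log(l^{-\nu}/\delta)$ and $r=1\vee kl^\nu$. We have $\lambda_k\le n\min(Cl^\nu,1/k)$. For $\lambda=Cnl^\nu$ with $C$ large, it follows that $\lambda\ge L$, $\lambda_k\le\lambda/r$ and $L_k\le L+\log r$.

Consider $\phi(\lambda/r,L+\log r)$. On the first branch of $\phi$, it is at most $\sqrt{\lambda L}$. On the second, it is at most $L+2\log\lambda$ if $r\le\lambda^2$, and at most $L+2$ otherwise. Hence $D\le C\sqrt{\lambda L}$. Also $n+\sum_k\lambda_k^p\le Cn\lambda^{p-1}$ for finite $p$. These bounds give (2.3).

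For (2.4), apply Theorem 2.1(a) with

$$n=2^i,\qquad l=2^ja_{2n}\le1,\qquad\delta=(1+j)^{-2}i^{-\min(p-1,2)},$$

for $j\ge0$ and large $i$. These probabilities are summable. Since $j\le C\log n$, we have $\log(1/(l\delta))\asymp\ell$, where $\ell=|\log l|\vee\log\log n$. Moreover $nl^\nu\ge c\ell$, so (2.3) applies.

For finite $p$, the second term in its braces is at most a constant times the first whenever

$$\delta^{-1}\le Cn^{p/2-1}l^{\nu(m+p/2-1)}\ell^{p/2}\asymp2^{j\nu(m+p/2-1)}(\log n)^{p/2-1}\ell^{p/2}.$$

This holds because $\ell\ge c\log n/(1+j)$. For $n'\in[n,2n]$, every $h\in[a_{n'},1]$ lies in one of the intervals $[l,2l]$. The Borel–Cantelli lemma finishes the proof. ∎

### 6.8. Proof of Proposition 2.3

The class of functions $w=(l/h)^dK_{t,h}$, $h\ge l$, is of VC type. Let $P_j$ be the empirical measure of block $I_j$, and let $P_0$ be the law of $(X,Y)$. We estimate moments of order $L$. By (6.3), it suffices to treat each term of

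$$\bigotimes_jP_j-P_0^{\otimes m}=\sum_jP_0^{\otimes(j-1)}\otimes(P_j-P_0)\otimes\bigotimes_{i>j}P_i.$$

Symmetrize the $j$-th term in block $I_j$. Given the data, we obtain a Rademacher average whose coefficient vectors have $L_2(P_j)$-norm at most

$$\Sigma=\sigma_1^{j-1}\big(\sup_wP_jw^2\big)^{1/2}\prod_{i>j}\sup_wP_i|w|.$$

By Jensen's inequality, distances between these vectors are bounded by $L_2$-distances between the product kernels under a probability measure. The vectors therefore have an $n^{-m}$-net of size at most $(Cn)^C$. The conditional norm of order $L$ of the supremum is thus at most $n^{-m}+C\Sigma\sqrt{L/n}$.

Theorem 7.3, applied to $|w|^s$ with variance bound $\kappa^s\sigma_s+1/n$, gives

$$\big\|\sup_wP_i|w|^s\big\|_L\le C(\sigma_s+L/n),\qquad s=1,2.$$

By independence, $\|\Sigma\|_L\le C(\sigma_2+L/n)^{1/2}(\sigma_1+L/n)^{m-1}$. Multiply by $l^{-dm}$ and apply Markov's inequality, noting that $e^{-L}\le\delta$. ∎

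### 6.9. Proof of Theorem 3.1

With $G$ in place of $G_n^*$, (3.1) multiplies $\mathscr F$ by one fixed bounded function. By independence of $W$, it preserves all expectations. Theorems 2.1(a) and 2.4(a) therefore apply to these statistics, with response $(Y,W)$.

By Theorem 7.5, with probability at least $1-\delta$,

$$\epsilon:=\sup_{y\le y_0}|G_n^*(y)-G(y)|\le C\sqrt{L_1/n}\le(1-G(y_0))/2.$$

Replacing $G$ by $G_n^*$ then changes (3.1) by at most $C\epsilon F(Y_{\mathbf i})$.

For the U-process, apply Theorem 2.1(a) to $\{F\}$ and $|K|$. By (6.9), $h^{-d}\mathbb E|K_{t,h}|\le C\lambda_1/(nl^d)$. The change is therefore at most $C\epsilon(nl^d)^{-m}(\lambda_1^m+R)$. This has the required order, since $\epsilon\lambda_1\le C\sqrt{\lambda_1L_1}\le CD$ by (6.1) and $L_1\le n$.

For the estimator, Theorem 2.4(a) applied to $\{F\}$ bounds the change by $C\epsilon(1+R^\circ)$. Here $\epsilon\le C\Gamma$, because $\mu_1\le n$. In each case we have used three events of probability at least $1-\delta$. ∎

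### 6.10. Proof of Corollary 4.1

Let $\mathcal T$ consist of the pairs $(t,h)$, $t\in S$, such that

$$P(\mathbb B(t,h))\ge k_n/(2n),\qquad P(\mathbb B(t,h/2))\le2k_n/n.$$

Almost surely, for every $t$, the ball $\mathbb B(t,\widehat h(t))$ contains at least $k_n$ observations and $\mathbb B(t,\widehat h(t)/2)$ contains fewer. By Theorem 7.4, all pairs $(t,\widehat h(t))$, $t\in S$, lie in $\mathcal T$ with probability at least $1-\delta$.

The radii in $\mathcal T$ are bounded. Vitali's covering lemma provides disjoint balls $\mathbb B(x_k,h_k)$ from $\mathcal T$ such that every ball from $\mathcal T$ lies in some $Q_k=\mathbb B(x_k,5h_k)$. Their number is $N\le2n/k_n$.

By (D), $P(Q_k)\asymp k_n/n$, and $\mathbb EK_{t,h}\ge ck_n/n$ on $\mathcal T$. The $Q_k$ thus form a frame with $\mu_k\asymp k_n$, and Theorem 2.4(a) applies. ∎

## Appendix

In the first three statements, $\xi_1,\dots,\xi_r$ are i.i.d., $\mathcal H$ is a countable class with envelope $F$, and $T=\sup_{f\in\mathcal H}|\sum_i(f(\xi_i)-\mathbb Ef)|$.

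**Theorem 7.1** (van der Vaart and Wellner, 1996, Theorem 2.14.1). *If $\mathcal H$ has entropy integral $J$, then for $s\ge1$,*

$$\|T\|_s\le C_sJ\,\Big\|\Big(\sum_iF^2(\xi_i)\Big)^{1/2}\Big\|_s.$$

**Theorem 7.2** (Einmahl and Li, 2008, Theorem 4 of the arXiv version). *If $2<p<\infty$ and $\mathbb EF^p\le1$, then for $v>0$,*

$$\mathbb P(T>2\mathbb ET+v)\le e^{-v^2/(3r)}+C_prv^{-p}.$$

Their Banach space inequality gives this for finite classes, and monotone convergence extends it to countable ones.

**Theorem 7.3** (Kim et al., 2019; see Bouzebda et al., 2023, Theorem 7.1). *Let $\mathcal H$ be bounded and of VC type, with $\sup_f\mathbb Ef^2\le\sigma^2$. For $x\ge1$, put $y=x+\log(e\vee\sigma^{-1})$. With probability at least $1-e^{-x}$, we have $T\le C(\sigma\sqrt{ry}+y)$, where $C$ depends only on the bound and the VC constants.*

**Theorem 7.4** (relative Vapnik–Chervonenkis inequality; see Boucheron et al., 2005, Theorem 5.1). *Put $L=\log(n/\delta)$. With probability at least $1-\delta$, every closed ball $\mathbb B\subset\mathbb R^d$ satisfies*

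$$\big|\#\{i\le n:X_i\in\mathbb B\}-nP(\mathbb B)\big|\le C_d\big(\sqrt{nP(\mathbb B)L}+L\big).$$

**Theorem 7.5** (Bitouzé et al., 1999). *In the setting of Section 3, there is an absolute constant $C$ such that, for $x>0$,*

$$\mathbb P\Big\{\sqrt n\,\sup_y\mathbb P(Y>y)\,|G_n^*(y)-G(y)|>x\Big\}\le2.5\,e^{-2x^2+Cx}.$$
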